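\documentclass[journal]{IEEEtran}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\reg}{reg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{One Ensemble for All Costs: Multi-class Minimax Classification by Random Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When misclassification costs are uncertain, one would like to train once, without any costs, and be prepared for every cost matrix. With $K$ classes, the usual route is to estimate the whole posterior, which takes $\Omega(K)$ bits per instance. We prove that $\tilde O(\eps^{-2}\log K)$ ordinary classifiers are enough, provided that their excess error is small. They are trained in parallel, with random class weights that depend on neither the costs nor the data. Their predicted labels determine one probability model under which the expected cost of \emph{every} classifier on \emph{every} cost matrix is correct to within $\eps$. Hence they determine a nearly minimax classifier for every set of cost matrices at once. The notation hides only the cube of $\log(\eps^{-1}\log K)$. For $\eps\ge K^{-1/7}$, we show that $\Omega(\eps^{-2}\log K)$ classifiers are necessary, however they are obtained. For a given set of cost matrices, a simple additive algorithm turns $T\le K^{1/3}$ rescaled classifiers of excess error $r$ into a classifier within $O(\sqrt{(r+1/T)\log K})$ of the minimax cost. No rescaling method has a better rate, even for a single known cost matrix.
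\end{abstract}

\section{Introduction}
A diagnostic system that distinguishes among many diseases can make many kinds of mistakes, and their consequences differ widely. Cost-sensitive learning records these consequences in a cost matrix and minimizes the expected cost \cite{Elkan}. The matrix, however, is rarely settled when the system is trained. Experts disagree about it, and each site that deploys the system may bring its own.

For two classes, this difficulty is well understood. Any cost matrix can be handled by \emph{rescaling}, that is, by changing the weights of the classes and calling a learner that only minimizes the error rate \cite{Elkan}. A small collection of classifiers along the ROC convex hull serves all cost matrices \cite{PF}. If one classifier must serve several cost matrices, Wang and Tang \cite{WT} showed that the minimax classifier is determined by one or two of them. They left open how to solve the resulting sub-problems, and how to treat more than two classes.

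These tools do not carry over directly to $K$ classes. A cost matrix has $K(K-1)$ free entries and a rescaling has only $K$, so one rescaling handles only special matrices \cite{ZL}. Tracing the multi-class ROC surface on a grid takes exponentially many operating points \cite{LD}. What to train when multi-class costs are unknown has been examined empirically \cite{WT2}, while general guarantees typically rest on an accurate estimate of the whole posterior \cite{Nar}.

This work shows that rescaling does solve the multi-class problem when it is repeated at random, and that very few repetitions are needed. Give each class the weight $1/E$, where $E$ is an independent standard exponential variable, train a cost-blind classifier, and repeat $T$ times. We prove three things about this ensemble.

First, if the learner is accurate enough on the rescaled problems, then $T=\tilde O(\eps^{-2}\log K)$ predicted labels suffice for \emph{all} cost matrices simultaneously (Theorem~\ref{all}). The costs may even be chosen after the ensemble has been inspected. This is our main result. It does not come from estimating the posterior, since so few labels cannot approximate it. Nor does it come from a union bound, since there are $2^{\Theta(K^2)}$ matrices to cover.

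Second, for a given set of cost matrices of any size, an explicit additive model comes within $\eps$ of the minimax cost with $T=O(\eps^{-2}\log K)$ (Theorem~\ref{given}).

Third, these bounds are essentially the best possible (Theorem~\ref{lower}). Up to the factor hidden in $\tilde O$, no collection of $K$-class classifiers that serves all costs can be smaller, even one designed with full knowledge of the distribution. Among rescaling methods, an arbitrary set of cost matrices has the same optimal rate as a single known matrix.

Section II gives the notation and reviews related works. Section III analyzes random rescaling, Section IV proves the lower bounds, and Section V concludes.

\section{Preliminaries and Related Works}
We first fix the notation, and then discuss the two lines of work that this study connects.

\subsection{Preliminaries}
Let $(X,Y)$ have distribution $P$ on $\mathcal X\times[K]$, where $\mathcal X$ is a standard Borel space and $K\ge2$. Write $p_y=P(Y=y)$ for the priors and $\eta_y(x)=P(Y=y\mid X=x)$ for the posterior. A cost matrix is a matrix $C\in[0,1]^{K\times K}$, where $C(y,j)$ is the cost of predicting $j$ on class $y$. Its $j$-th column is $C_j$. Our upper bounds allow any diagonal, and our lower bounds use zero diagonals.

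A possibly randomized classifier $h$ has expected cost
\begin{equation}\label{cost}
L(h,C)=\E\sum_j h(j\mid X)\ip{\eta(X)}{C_j}.
\end{equation}
For a nonempty set $U$ of cost matrices, put
\[
L(h,U)=\sup_{C\in U}L(h,C),\qquad V(U)=\inf_hL(h,U),
\]
where the infimum is over all randomized classifiers. Thus $V(U)$ is the minimax cost, and $V(\{C\})$ is the Bayes cost.

A \emph{model} $q$ assigns to each $x$ a probability vector $q(x)$ on $[K]$. We write $L_q$ for the cost (\ref{cost}) with $q$ in place of $\eta$. Computing it needs no labels. Define
\begin{equation}\label{dist}
d(q,q')=\max_{C\in\{0,1\}^{K\times K}}\E\max_j\ip{q(X)-q'(X)}{C_j}.
\end{equation}
The expectation is convex in $C$, so allowing all $C\in[0,1]^{K\times K}$ does not change the maximum. Replacing each entry $c$ by $1-c$ shows that $d$ is symmetric. Therefore
\begin{equation}\label{meaning}
d(\eta,q)=\sup_{h,C}|L(h,C)-L_q(h,C)|,
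\end{equation}
and $d$ is a pseudometric. Equivalently, $d(\eta,q)\le\eps$ says that $q$ predicts the confusion matrix of every classifier to within $\eps$ in total variation.

A \emph{rescaling} is a vector $w\ge0$ with $Z(w)=\sum_yp_yw_y>0$. It defines the distribution $P_w$ with density $w_y/Z(w)$ relative to $P$. The error rate under $P_w$ is minimized by $h_w^*(x)=\argmax_yw_y\eta_y(x)$. The \emph{excess error} of a deterministic classifier $h$ under $P_w$ is
\begin{equation}\label{reg}
\reg_w(h)=\frac{\E\big[\max_yw_y\eta_y(X)-w_{h(X)}\eta_{h(X)}(X)\big]}{Z(w)}.
\end{equation}

\subsection{Learning with Many Cost Matrices}
Wang and Tang \cite{WT} minimize $L(h,U)$ for two classes and finite $U$. Assuming a convex Pareto front, they reduce the problem to one sub-problem for each matrix and one for each pair. Narasimhan et al.\ \cite{Nar} minimize general convex functions of a multi-class confusion matrix, which include $L(h,U)$. They solve a sequence of cost-sensitive problems with full cost matrices, each computed from the objective and the earlier solutions. These problems can in turn be solved from a posterior estimate that is accurate in $\ell_1$.

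Serving many losses with one model is also the aim of omniprediction \cite{Omni} and decision calibration \cite{Zhao}. The potential argument used there, which goes back to weak regularity \cite{FK}, yields a model with $d(\eta,q)\le\eps$ from $O(\eps^{-2}\log K)$ classifiers. However, each of them has to be found adaptively, by searching over all cost matrices and classifiers for the largest error of the current model. Our classifiers solve error-rate problems that are fixed before anything is known.

\subsection{Rescaling and Other Reductions}
Zhou and Liu \cite{ZL} identify a consistency condition on a multi-class cost matrix under which one rescaling is appropriate, and otherwise decompose the problem into pairs of classes. Data space expansion \cite{AZL} and sensitive error correcting output codes \cite{SECOC} handle general matrices, but they relabel the data using the costs.

Closest to our work are methods that recover probabilities from rescaled classifiers. Probing \cite{LZ} does so for two classes, with a guarantee in terms of the excess error. Wu, Zhang and Liu \cite{WZL} do so for $K$ classes. They train on a grid of weights, whose size is exponential in $K$, and invert the frequencies of the predicted labels. Other constructions use a number of binary problems that is linear in $K$ \cite{CPT,ZZ}. All of these aim at the posterior itself. We show in Section IV that approximating it in total variation needs $\Omega(K)$ bits of classifier output per instance. Our ensemble outputs $\tilde O(\eps^{-2}\log^2K)$ bits.

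\section{Random Rescaling for Uncertain Costs}
\subsection{Problem Formulation}
A base learner receives a rescaling $w$ and returns a deterministic classifier $h$. It may use internal randomness, and we regard its training data as fixed. We call it with
\begin{equation}\label{weights}
w_y=1/E_y,\qquad E_1,\dots,E_K\ \text{i.i.d.\ }\mathrm{Exp}(1).
\end{equation}
Independent calls give i.i.d.\ pairs $(w^1,h_1),\dots,(w^T,h_T)$. The quality of the learner is its mean excess error
\[
r=\E\,\reg_w(h)\in[0,1].
\]
Nothing else is assumed. In particular, the classifiers returned for different weights need not agree with any common probability model. Put
\[
\Delta(r)=\sqrt{8r\ln(6K/r)},\qquad\Delta(0)=0.
\]

A \emph{combiner} is a classifier or a model that depends on $x$ only through $h_1(x),\dots,h_T(x)$. The question is how large $T$ and how small $r$ must be for combiners to approach $V(U)$.

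\subsection{Problem Analysis}
The weights (\ref{weights}) have two useful properties. The first is the classical exponential race, also called the Gumbel-max trick (see, e.g., \cite{PY}). The second is that the rescaled problems have a margin, whatever $P$ is. Let $\Gamma_w(x)$ be the difference between the largest and the second largest of the scores $w_y\eta_y(x)$.

\begin{lemma}\label{race}
Fix $x$ and draw $w$ from (\ref{weights}). Then $h_w^*(x)$ has distribution $\eta(x)$. Moreover, for $0<u\le1/2$,
\[
\Pr\{\Gamma_w(x)\le uZ(w)\}\le2u\ln(6K/u).
\]
\end{lemma}
\begin{proof}
Write $\eta=\eta(x)$. Take a Poisson process of rate one whose arrivals carry independent marks with distribution $\eta$. If $\eta_y>0$, let $\tau_y$ be the first arrival time with mark $y$, and set $E_y=\eta_y\tau_y$. If $\eta_y=0$, draw $E_y$ independently. The $E_y$ are then i.i.d.\ $\mathrm{Exp}(1)$, and the nonzero scores are the numbers $1/\tau_y$.

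Let $A<S$ be the first two arrival times, with marks $Y_1,Y_2$, which may be equal. Then $h_w^*(x)=Y_1$, which proves the first claim. Also
\[
\Gamma_w(x)\ge\frac1A-\frac1S=\frac RA,\qquad R=1-\frac AS.
\]
The variable $R$ is uniform on $[0,1]$ and independent of $(S,Y_1,Y_2)$, and $\E S=2$.

Let $E_y'$ be $\eta_y$ times the waiting time after $S$ for mark $y$, with $E'_y=E_y$ if $\eta_y=0$. These variables are i.i.d.\ $\mathrm{Exp}(1)$ and independent of $(A,S,Y_1,Y_2)$. We have $E_y\ge\eta_yA$ for $y\in\{Y_1,Y_2\}$, and $E_y\ge E'_y$ for all other $y$. Hence
\[
AZ(w)\le B:=\frac{p_{Y_1}}{\eta_{Y_1}}+\frac{p_{Y_2}}{\eta_{Y_2}}+S\sum_y\frac{p_y}{E'_y},
\]
and $B$ is independent of $R$. The event in the lemma implies $R\le uB$, so its probability is at most $\E\min\{1,uB\}$. Each of the first two terms of $B$ has mean at most one. By subadditivity of $\min\{1,\cdot\}$ and Jensen's inequality in $S$,
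\[
\E\min\{1,uB\}\le2u+\sum_y\E\min\{1,2up_y/E'_y\}.
\]
For $0<a\le1$, splitting the integral at $a$ and at $1$ gives
\[
\E\min\{1,a/E'_y\}\le a+a\ln(1/a)+a/e\le a\ln(4/a).
\]
Take $a=2up_y$ and use $\sum_yp_y\ln(1/p_y)\le\ln K$. The total is at most $2u\ln(2eK/u)\le2u\ln(6K/u)$.
\end{proof}

Thus an optimal classifier for a random rescaling draws a label from the posterior, and the margin forces a nearly optimal classifier to agree with it most of the time. For a batch of $b$ base classifiers, let $v(x)$ be the \emph{vote vector}, whose $y$-th entry is the fraction of the batch that predicts $y$ at $x$. Write $\osc_ja_j=\max_ja_j-\min_ja_j$.

\begin{lemma}\label{votes}
Over the draw of $(w,h)$ and an independent $X$,
\begin{equation}\label{disagree}
\Pr\{h(X)\ne h_w^*(X)\}\le\Delta(r).
\end{equation}
For each cost matrix $C$ that is fixed independently of the batch,
\begin{equation}\label{each}
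\E\,\osc_j\ip{v(X)-\eta(X)}{C_j}\le\sqrt{\frac{2\ln K}{b}}+2\Delta(r).
\end{equation}
\end{lemma}
\begin{proof}
Wherever $h\ne h_w^*$, the quantity inside the expectation in (\ref{reg}) is at least $\Gamma_w$. By Lemma~\ref{race} and Markov's inequality, the probability in (\ref{disagree}) is at most
\[
2u\ln(6K/u)+r/u\qquad(0<u\le1/2).
\]
If $r=0$, let $u\to0$. If $\Delta(r)\ge1$, there is nothing to prove. Otherwise take $u=\sqrt{r/(2\ln(6K/r))}$. Then $r\le u\le1/2$, and the bound is at most $\Delta(r)$.

For (\ref{each}), first replace each $h_t$ by $h_{w^t}^*$. For fixed $x$ and $j$, the inner product is then the centered mean of $b$ independent variables in $[0,1]$. By Hoeffding's lemma, its maximum over $j$ has mean at most $\sqrt{\ln K/(2b)}$, and the same holds for its negative. Restoring the $h_t$ changes the oscillation by at most twice the fraction of changed votes.
\end{proof}

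For one fixed matrix, Lemma~\ref{votes} already bounds the excess cost of the rule $\argmin_j\sum_tC(h_t(x),j)$. It says nothing about all matrices together. For example, the ensemble may never predict most of the classes, and a matrix chosen afterwards can put all its costs on those classes. The votes must therefore be decoded into a different model.

We use the following decoders. Fix a step $\eps$, and form $m$ disjoint batches of $\lfloor T/m\rfloor$ classifiers, with vote vectors $v_1,\dots,v_m$. For a probability vector $v$ and $\theta\in\mathbb R^K$, let
\[
\ell(v,\theta)=\ip v\theta-\ln\sum_ye^{\theta_y}\le0
\]
be the log-likelihood. A \emph{staged model} is specified by $m$ finite lists of matrices in $\{0,1\}^{K\times K}$, and its \emph{length} is the total number of matrices. Start with $\theta_0=0$. If the $i$-th list is $C^1,\dots,C^n$, set
\begin{equation}\label{stage}
\theta_i(x)=\theta_{i-1}(x)+\eps\sum_{l=1}^nC^l_{j_l},
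\end{equation}
where $(j_1,\dots,j_n)$ maximizes $\ell(v_i(x),\theta_i(x))$, with ties broken lexicographically. The model is $q_y(x)\propto\exp(\theta_m(x)_y)$. It is a combiner.

\begin{theorem}\label{all}
Let $\eps,\delta\in(0,1/2]$ and $m=\lceil\log_2(\ln K/(\delta\eps^2))\rceil$. Suppose that
\[
T\ge\frac{300\,m^3\ln K}{\eps^2}\qquad\text{and}\qquad\Delta(r)\le\frac{\eps}{12m}.
\]
With probability at least $1-2\delta$ over the ensemble, there is a staged model $q$ of length at most $N=2m\ln K/(\delta\eps^2)$ such that
\[
|L(h,C)-L_q(h,C)|\le3\eps
\]
for all classifiers $h$ and all cost matrices $C$ simultaneously.
\end{theorem}

The proof measures how much likelihood could still be gained from all cost matrices together, when each use of a matrix has a price. One fresh batch halves this amount, provided that the price is raised slightly. Solving a sequence of problems with increasing penalties on fresh samples is reminiscent of recursive regularization in stochastic optimization \cite{AZ,Foster}.

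\begin{proof}
A \emph{move} $\psi$ is a finite, possibly empty list of pairs $(C^l,g_l)$, $l=1,\dots,n$. Here $C^l\in\{0,1\}^{K\times K}$, and $g_l:\mathcal X\to[K]$ is any classifier, not necessarily a combiner. We identify the move with the function
\[
\psi(x)=\eps\sum_{l=1}^nC^l_{g_l(x)},
\]
and define its size as $|\psi|=\eps n$. Concatenating two moves adds their functions and their sizes. For bounded $\theta:\mathcal X\to\mathbb R^K$ and $\lambda\ge0$, let
\begin{align*}
\Lambda(\theta)&=\E_X\,\ell(\eta(X),\theta(X)),\\
G_\lambda(\theta)&=\sup_\psi\big\{\Lambda(\theta+\psi)-\Lambda(\theta)-\lambda|\psi|\big\}.
\end{align*}
Then $0\le G_\lambda(\theta)\le-\Lambda(\theta)$. In particular $G_0(0)\le\ln K$.

Put $\mu=\eps/m$. Each batch has at least $288m^2\ln K/\eps^2$ members, so the right side of (\ref{each}) is at most $\mu/4$. We will choose the $i$-th list from the first $i-1$ batches so that $D_i=G_{i\mu}(\theta_i)$ satisfies
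\begin{equation}\label{halve}
\E[D_i\mid\text{batches }1,\dots,i-1]\le D_{i-1}/2.
\end{equation}

\emph{Choosing the list.} Condition on the first $i-1$ batches. Write $\theta=\theta_{i-1}$, $D=D_{i-1}$ and $\lambda=i\mu$. Choose a move $\psi$ with
\begin{equation}\label{near}
\Lambda(\theta+\psi)-\Lambda(\theta)-\lambda|\psi|\ge\max\{0,\,G_\lambda(\theta)-D/4\}.
\end{equation}
If $D=0$, then $G_\lambda(\theta)=0$ and the empty move will do.\footnote{The choice can be made measurably. Restrict the $g_l$ to a countable family that is dense for the probability of disagreement, which does not change the supremum, and take the first move that satisfies (\ref{near}).} At the previous price $\lambda-\mu$, this move has value at least $\mu|\psi|$. By the definition of $D$,
\begin{equation}\label{short}
|\psi|\le D/\mu.
\end{equation}
Take the matrices of $\psi$ as the $i$-th list. Then (\ref{stage}) gives $\theta_i=\theta+\hat\psi$, where $\hat\psi$ is a move of the same size as $\psi$.

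\emph{Replacing the classifiers by votes.} At each $x$, the choice in (\ref{stage}) ensures that $\ell(v_i,\theta+\hat\psi)\ge\ell(v_i,\theta+\psi)$. Hence
\begin{align*}
\ell(\eta,\theta+\psi)-\ell(\eta,\theta+\hat\psi)
&\le\ip{\eta-v_i}{\psi-\hat\psi}\\
&\le\eps\sum_l\osc_j\ip{v_i-\eta}{C^l_j}.
\end{align*}
The matrices $C^l$ are independent of batch $i$. So Lemma~\ref{votes} and (\ref{short}) show that $\xi=\Lambda(\theta+\psi)-\Lambda(\theta_i)$ has conditional mean at most $|\psi|\mu/4\le D/4$.

\emph{Bounding the remaining gain.} For any move $\psi'$, the concatenation of $\hat\psi$ and $\psi'$ is a move from $\theta$. By (\ref{near}),
\begin{align*}
&\Lambda(\theta_i+\psi')-\Lambda(\theta)-\lambda|\psi|-\lambda|\psi'|\le G_\lambda(\theta)\\
&\qquad\le\Lambda(\theta+\psi)-\Lambda(\theta)-\lambda|\psi|+D/4.
\end{align*}
Rearranging gives $\Lambda(\theta_i+\psi')-\Lambda(\theta_i)-\lambda|\psi'|\le\xi+D/4$. This holds for every $\psi'$, including those that depend on batch $i$. Thus $D_i\le\xi+D/4$, and (\ref{halve}) follows.

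\emph{Conclusion.} By (\ref{halve}), $\E D_i\le2^{-i}\ln K$. In particular $\E D_m\le\delta\eps^2$. By (\ref{short}), the expected length of the model is at most $\sum_{i\ge0}2^{-i}\ln K/(\mu\eps)=\delta N$. By Markov's inequality, with probability at least $1-2\delta$ we have $D_m\le\eps^2$ and length at most $N$.

On this event, take any single pair $(C,g)$ and put $f(x)=C_{g(x)}$. Hoeffding's lemma gives
\begin{align*}
\Lambda(\theta_m+\eps f)-\Lambda(\theta_m)
&=\E_X\Big[\eps\ip\eta f-\ln\sum_yq_ye^{\eps f_y}\Big]\\
&\ge\eps\,\E_X\ip{\eta-q}f-\eps^2/8.
\end{align*}
The left side is at most $D_m+m\mu\eps\le2\eps^2$. Therefore $\E_X\ip{\eta-q}f\le3\eps$. Maximizing over $(C,g)$ gives $d(\eta,q)\le3\eps$, and (\ref{meaning}) completes the proof.
\end{proof}

Theorem~\ref{all} covers all minimax problems at once. Its proof uses $\eta$ to choose the lists, but they can also be learned from a sample whose size does not depend on $\mathcal X$ or on the base learner.

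\begin{corollary}\label{minimax}
On the event of Theorem~\ref{all}, the following hold.
\begin{enumerate}
\item For every set $U$, every class $\mathcal H$ of classifiers and every $h\in\mathcal H$,
\begin{multline*}
L(h,U)-\inf_{g\in\mathcal H}L(g,U)\\
\le L_q(h,U)-\inf_{g\in\mathcal H}L_q(g,U)+6\eps.
\end{multline*}
Moreover, for every $U$, the infimum of $L(h,U)$ over combiners $h$ is at most $V(U)+6\eps$.
\item From $O(N(K^2+m)/\eps^2)$ fresh labeled examples, and without any cost information, one can select a staged model $\hat q$ that satisfies $d(\eta,\hat q)\le10\eps$ with probability at least $1-\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
The inequality in 1) follows by applying Theorem~\ref{all} twice. For the second claim, replace a classifier by its conditional expectation given $h_1(X),\dots,h_T(X)$. The result is a combiner with the same costs $L_q$.

For 2), we use Yatracos' minimum distance method \cite{Yat}. The set $\mathcal Q$ of staged models of length at most $N$ satisfies
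\[
\ln|\mathcal Q|\le N\ln(1+m2^{K^2})\le N(K^2+m).
\]
For $q',q''\in\mathcal Q$ and $C\in\{0,1\}^{K\times K}$, form the test $f(x)=C_{g(x)}$ with $g(x)=\argmax_j\ip{q'(x)-q''(x)}{C_j}$. Let $e(q')$ be the maximum of $|\E\ip{\eta-q'}f|$ over all these tests. Then $e(q')\le d(\eta,q')$, and (\ref{dist}) gives $d(q',q'')\le e(q')+e(q'')$.

Each $\E\ip{\eta-q'}f$ is the mean of the observable quantity $f_Y(X)-\ip{q'(X)}{f(X)}\in[-1,1]$. There are at most $|\mathcal Q|^32^{K^2}$ such means. By Hoeffding's inequality and $N\ge1/\delta$, the sample estimates all of them to within $\eps/2$ with probability at least $1-\delta$. Let $\hat q$ minimize the estimate of $e$. Then $e(\hat q)\le e(q)+\eps\le4\eps$, so $d(\eta,\hat q)\le d(\eta,q)+e(q)+e(\hat q)\le10\eps$.
\end{proof}

The selection in Corollary~\ref{minimax} is an exhaustive search. In the setting of \cite{WT}, however, the set $U$ is given and does not depend on the random weights. The search and the factors of $m$ can then be avoided. Algorithm~\ref{alg} plays exponential weights against a best response, as in \cite{FS}. It does so separately at every instance, and uses $h_t(x)$ as a fresh label for $x$ in round $t$.

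\begin{algorithm}[h]
\caption{Minimax classification by random rescaling}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} a base learner, a set $U$ of cost matrices, $T$
\STATE train $h_1,\dots,h_T$ in parallel with the weights (\ref{weights})
\STATE set $F_0=0$ and $\gamma=\sqrt{8\ln K/T}$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE let $\pi_t(j\mid x)\propto\exp(-\gamma F_{t-1}(x,j))$
\STATE choose $C^t\in U$ to maximize $L(\pi_t,C)$, without using $(w^s,h_s)$ for $s\ge t$
\STATE let $F_t(x,j)=F_{t-1}(x,j)+C^t(h_t(x),j)$
\ENDFOR
\STATE {\bfseries Return:} $h_U=\frac1T\sum_t\pi_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{given}
Suppose that each maximization in Algorithm~\ref{alg} is accurate to within $\nu$ in expectation. Then for every $P$ and $U$,
\[
\E\,L(h_U,U)\le V(U)+\sqrt{\frac{\ln K}{2T}}+2\Delta(r)+\nu.
\]
\end{theorem}
\begin{proof}
Fix a randomized classifier $g$. For any sequence of $T$ loss vectors in $[0,1]^K$, exponential weights with this $\gamma$ has regret at most $\sqrt{T\ln K/2}$ \cite[Theorem 2.2]{CBL}. So at each $x$,
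\[
\sum_t\sum_j\big(\pi_t(j\mid x)-g(j\mid x)\big)C^t(h_t(x),j)\le\sqrt{\frac{T\ln K}2}.
\]
Each inner sum lies in $[-1,1]$. By (\ref{disagree}), replacing $h_t$ by $h^*_{w^t}$ changes its expectation by at most $2\Delta(r)$. The pair $(\pi_t,C^t)$ is independent of $w^t$. So by Lemma~\ref{race}, the expectation after the replacement is
\[
\E[L(\pi_t,C^t)-L(g,C^t)]\ge\E\,L(\pi_t,U)-\nu-L(g,U).
\]
Average over $t$, use the convexity of $L(\cdot,U)$, and take the infimum over $g$.
\end{proof}

The maximization needs only the confusion matrix of $\pi_t$. Estimating it from $n$ fresh examples has expected $\ell_1$ error at most $K/\sqrt n$, which gives $\nu\le K/\sqrt n$ for every $U$.

\section{Lower Bounds}
We now compare random rescaling with methods that are given more information. In this section the choice of the ensemble may depend on $P$, and combiners may depend on both $P$ and $C$. The \emph{excess cost} of $h$ is $L(h,C)-V(\{C\})$.

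\begin{theorem}\label{lower}
There are absolute constants $c>0$ and $K_0$ such that the following hold, with cost matrices of zero diagonal.
\begin{enumerate}
\item Let $K\ge K_0$ and $1\le T\le K^{1/3}$. There is a distribution $P$ such that, for any functions $h_1,\dots,h_T:\mathcal X\to[K]$, some cost matrix gives every combiner excess cost at least $c\min\{1,\sqrt{\ln K/T}\}$.
\item For the same $K$ and $T$, there are a distribution $P$, a single matrix $C$ and a base learner with zero excess error on every rescaling, such that for any $T$ rescalings every combiner has excess cost at least $c\min\{1,\sqrt{\ln K/T}\}$.
\item Let $K\ge3$ and $0<r\le1$. There are a distribution $P$, a single matrix $C$ and a base learner with excess error at most $r$ on every rescaling, such that for any number of rescalings every combiner has excess cost at least $c\min\{1,\sqrt{r\ln K}\}$.
\end{enumerate}
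\end{theorem}

Part 1 shows that, for $\eps\ge K^{-1/7}$ below a small constant, the ensemble size in Theorem~\ref{all} is optimal up to the factor $m^3$ among all ensembles. Parts 2 and 3 show that Theorem~\ref{given} is optimal up to a constant among rescaling methods. Indeed, $\Delta$ is increasing, so $\Delta(r)=O(\sqrt{(r+1/K)\ln K})$. For large $K$ and $T\le K^{1/3}$, the best worst-case excess cost is therefore
\begin{equation}\label{rate}
\Theta\Big(\min\Big\{1,\sqrt{(r+1/T)\ln K}\Big\}\Big),
\end{equation}
both for one known matrix and for an arbitrary set of matrices.

In the first two constructions, entries of the cost matrix that are not specified equal $1$, and unused classes have probability zero. We compute the costs first and set the diagonal to zero afterwards. This lowers the cost of any classifier by at most $\max_{x,y}\eta_y(x)$.

\subsection{Arbitrary Ensembles}
\begin{proof}[Proof of part 1]
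Let $s=\lfloor\frac12\log_2K\rfloor$ and $M=s\lceil32T/s\rceil$. For large $K$, we have $M2^s\le K$ and $\ln K\le2s$. Let $X$ be a uniformly random $s\times M$ sign matrix. Let the class $Y$ consist of a uniform index $I\in[M]$ together with column $I$ of $X$.

Split $[M]$ into $s$ equal blocks, and let $b(i)$ be the number of the block containing $i$. Identify $2^s$ of the predictions with the vectors $j\in\{\pm1\}^s$. For $a\in[s]$ and $\tau\in\{\pm1\}^M$, define
\[
C^{a,\tau}\big((i,z),j\big)=\tfrac12\big(1-\tau_iz_aj_{b(i)}\big).
\]
Let $F$ be any function of $X$, and put $\bar X_{ai}=\E[X_{ai}\mid F]$. The smallest cost of a classifier based on $F$ is $(1-\Gamma_{a,\tau}(F))/2$, where
\[
\Gamma_{a,\tau}(F)=\frac1M\sum_{b=1}^s\E\Big|\sum_{i:\,b(i)=b}\tau_i\bar X_{ai}\Big|.
\]
A sum of $n$ independent signs has mean absolute value at least $\sqrt{n/3}$, by H\"older's inequality and its fourth moment. Thus $\Gamma_{a,\tau}(X)\ge\sqrt{s/(3M)}$.

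Now let $F=(h_1(X),\dots,h_T(X))$. By Pinsker's inequality and the independence of the entries of $X$,
\begin{equation}\label{info}
\sum_{a,i}\E\bar X_{ai}^2\le2\sum_{a,i}I(X_{ai};F)\le2I(X;F)\le2T\ln K.
\end{equation}
The right side is at most $sM/8$. Averaging over uniform $a$ and $\tau$ and applying the Cauchy--Schwarz inequality gives
\[
\E_{a,\tau}\Gamma_{a,\tau}(F)\le\frac1M\Big(\sum_{a,i}\E\bar X_{ai}^2\Big)^{1/2}\le\sqrt{\frac s{8M}}.
\]
So for some $(a,\tau)$, after the diagonal is set to zero, every combiner has excess cost at least
\[
\frac12\Big(\frac1{\sqrt3}-\frac1{\sqrt8}\Big)\sqrt{\frac sM}-\frac1M.
\]
Since $s\le M\le32T+s$, this proves the claim for large $K$.
\end{proof}

The same distribution with $s=1$ and $M=\lfloor K/2\rfloor$ shows that the posterior itself is out of reach. For any model $q$ based on $F$, conditioning on $F$ and using (\ref{info}) gives
\[
\E\sum_y\min\{q_y,\eta_y\}\le\frac12+\frac{\sum_i\E|\bar X_{1i}|}{2M}\le\frac12+\sqrt{\frac{T\ln K}{2M}}.
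\]
So a mean total variation error of $1/4$ requires $T\ln K=\Omega(K)$.

\subsection{The Number of Rescalings}
\begin{proof}[Proof of part 2]
Let $n$ be the largest power of two with $2n\le K$, and let $\sigma^1,\dots,\sigma^n$ be the rows of an $n\times n$ Hadamard matrix. Put $\beta=\min\{1/2,\sqrt{\ln n/(16T)}\}$.

The instance is $X=(J,\zeta_1,\dots,\zeta_n)$. Here $J$ is uniform on $[n]$, and given $J$ the $\zeta_i$ are independent signs with means $\beta\sigma_i^J$. The class is $Y=(I,\zeta_I)$, with $I$ uniform on $[n]$. Set
\[
C\big((i,z),(j,+1)\big)=\tfrac12(1-z\sigma_i^j).
\]
Predicting $(J,+1)$ costs $(1-\beta)/2$.

Given $w$, order the classes $(i,z)$ by decreasing weight, breaking ties in a fixed way. The base learner returns the classifier that outputs the first $(i,z)$ with $\zeta_i=z$. It has zero excess error, because the posterior is uniform on these $n$ classes.

Evaluate the $T$ classifiers in turn by scanning their orders, and read each $\zeta_i$ when it is first needed. Given $J$ and the past, each new reading ends the current scan with probability at least $(1-\beta)/2\ge1/4$. The number $Q$ of coordinates read therefore satisfies $\E Q\le4T$.

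Let $\Pi$ be the transcript of the readings. It determines all $T$ outputs. Given $J$ and the past, each reading has Kullback--Leibler divergence at most $\beta^2$ from a uniform sign. By the chain rule,
\[
I(J;\Pi)\le\beta^2\,\E Q\le\tfrac14\ln n.
\]
For $n\ge16$, Fano's inequality shows that a combiner predicts $(J,+1)$ with probability at most $1/2$.

Given $J$ and $\Pi$, the unread coordinates still have means $\beta\sigma_i^J$. By orthogonality, the prediction $(j,+1)$ has conditional cost at least $(1-\beta\mathbf 1\{j=J\})/2-Q/n$. All other predictions cost $1$. After the diagonal is set to zero, the excess cost is thus at least
\[
\beta/4-(4T+1)/n.
\]
This is at least $\beta/8$ when $T\le K^{1/3}$ and $K$ is large.
\end{proof}

\subsection{The Excess Error of the Base Learner}
\begin{proof}[Proof of part 3]
Let $2^k$ be the largest power of two that is at most $K/3$. Take disjoint groups $A_1,A_2,A_3$ of $2^k$ classes each. Let $C(y,j)=1$ if exactly one of $y$ and $j$ is in $A_3$, and $C(y,j)=0$ otherwise. Fix $0<\beta\le1/2$.

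An instance $(n,S_1,S_2,S_3,\alpha,u)$ is drawn as follows. Choose $n$ uniformly from $\{1,2,4,\dots,2^k\}$, and then independent uniform subsets $S_i\subseteq A_i$ of size $n$. Independently, choose $\alpha$ uniformly from $[1/3,2/3]$ and $u$ uniformly from $\{\pm\beta\}$. The posterior spreads the masses
\[
\frac{(1+u)\alpha}2,\qquad\frac{(1+u)(1-\alpha)}2,\qquad\frac{1-u}2
\]
evenly over $S_1,S_2,S_3$. The Bayes cost is $(1-\beta)/2$, while every classifier that ignores $u$ costs $1/2$.

Given $w$, let the base learner maximize $w_y\eta_y$ as if $u$ were zero. Every combiner then ignores $u$ and has excess cost $\beta/2$. It remains to bound the excess error of this learner.

Let $M_i=\max_{y\in S_i}w_y$. At $u=0$, the best scores in the three groups are
\[
a_1=\frac{\alpha M_1}{2n},\qquad a_2=\frac{(1-\alpha)M_2}{2n},\qquad a_3=\frac{M_3}{2n}.
\]
The true best scores are $(1+u)a_1$, $(1+u)a_2$ and $(1-u)a_3$. With $\rho=(1+\beta)/(1-\beta)$, the score lost by the learner is therefore at most
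\[
\sum_{i=1,2}2\beta\min\{a_i,a_3\}\,\mathbf 1\{a_3/\rho<a_i<\rho a_3\}.
\]
Both $\ln\alpha$ and $\ln(1-\alpha)$ have density at most $2$. Given the sets, each indicator thus has mean at most $4\ln\rho\le12\beta$. Given $n$, the expected loss is at most
\[
\frac{12\beta^2}n\sum_{i=1,2}\E\min\{M_i,M_3\}.
\]

Let $\phi(t)$ be $2^{-k}$ times the number of $y\in A_1\cup A_2\cup A_3$ with $w_y>t$. Independence and a union bound give
\[
\E\min\{M_i,M_3\}\le\int_0^\infty\min\{1,n\phi(t)\}^2\,dt.
\]
Summing two geometric series, we have
\[
\sum_{n=1,2,4,\dots}\frac{\min\{1,n\phi(t)\}^2}n\le4\phi(t).
\]
Every class in the three groups has prior at least $2^{-k}/4$, so $\int_0^\infty\phi\le4Z(w)$. Averaging over the $k+1$ values of $n$ and dividing by $Z(w)$ shows that the excess error is at most $384\beta^2/(k+1)$ for every $w$. Finally, take $\beta=\min\{1/2,\sqrt{r(k+1)/384}\}$ and note that $k+1=\Omega(\ln K)$.
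\end{proof}

\section{Conclusions and Discussions}
Multi-class learning with uncertain costs reduces to ordinary classification with class weights. The predictions of $\tilde O(\eps^{-2}\log K)$ randomly rescaled classifiers determine, to within $\eps$, the cost of every classifier on every cost matrix, and no ensemble with this property can be much smaller. For a given set of cost matrices, the optimal rate of rescaling methods is (\ref{rate}). In particular, the minimax problem of \cite{WT} can be solved to any accuracy, for any number of classes, without a learner for pairs of matrices. The number of classifiers to be trained does not depend on the number of matrices.

The results have some limits. As is usual for reductions of this kind, $r$ is measured against the Bayes error of each rescaled problem, so it includes the approximation error of the base learner. The model that serves all costs is learned from polynomially many examples, but we give no polynomial-time method to fit or evaluate it. We do not know whether the factors of $m$ in Theorem~\ref{all} can be removed, and our lower bounds on $T$ do not cover accuracies that are very small compared with $K^{-1/7}$. Finally, the study is theoretical, and how well practical learners cope with the heavy-tailed weights (\ref{weights}) remains to be tested.

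\end{document}
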